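# Limit Cycles of ART That Lie on a Sphere: Least Squares Reconstruction and the Genus of an Ordering

Claude

*Autonomous unpublished manuscript*

***Abstract*— On an inconsistent linear system, the algebraic reconstruction technique (ART) settles into a limit cycle (LC). Byrne showed that, for a full-rank system with one more equation than unknowns, the LC lies on a sphere about the least squares solution. We determine all ordered systems with this property. To any list of normalized equations we attach an integer $g \ge 0$, its genus. The LC lies on a sphere for all data if and only if $g=0$. In that case one LC gives the exact least squares fit, with weights set by the relaxation parameters, and the least squares image is the mean of the limits of forward and backward ART. When the equations are pixel differences along the edges of a connected graph, an ordering of genus zero exists if and only if the graph is planar and is the union of two forests. A raster ordering of the pixel grid is an example. In any genus, the exact fit is a linear combination of the data produced by $2g+1$ rounds of Byrne's feedback; for almost all relaxation parameters and data, fewer than $2g$ rounds do not suffice. In genus zero the sphere property extends to separable convex measures of misfit. This yields a Douglas–Rachford method for many terms that carries only one image from step to step and converges whenever a Kuhn–Tucker pair exists.**

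***Index Terms*—ART, inconsistent data, least squares, limit cycle, planar graph.**

## I. Introduction and Background

The algebraic reconstruction technique (ART), or Kaczmarz's method, treats a system $Ax=b$ one equation at a time. With noisy data there is usually no solution, and the iterates approach a closed polygon, the limit cycle (LC) [2], [3]. To obtain a least squares solution one can let the relaxation tend to zero [4], or run a second iteration on the columns of $A$ to correct the data [5]; see [6] for a survey.

Byrne [1] asked instead what can be read from the LC itself. He extracted new data from the LC and restarted the algorithm, and proved that averages over repeated rounds of this "feedback" tend to the least squares solution. He also found an isolated geometric fact [1, Th. 3]. If $A$ has full rank and one more row than columns, then the LC of unrelaxed ART lies on a sphere whose center is the least squares solution. He noted that this fails for other sizes, and he hoped for some simple calculation, such as a weighted mean, that would turn LC vectors into an approximate solution.

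We ask which systems, taken in which orders, have spherical limit cycles. We have not found this question in the literature. The answer depends on a single integer. Let $A$ have rank $r$ and unit rows $a_1,\dots,a_M$, and let $R_m=I-2a_ma_m^T$. We define the *genus* $g$ of the ordered system by

$$2g=M-2r+\operatorname{rank}(I-\Omega),\qquad \Omega=R_M\cdots R_1. \tag{1}$$

The sphere property is equivalent to $g=0$. It holds for some systems with nearly twice as many equations as unknowns, including the reconstruction of an image from its horizontal and vertical differences. When $g>0$, the genus measures how much feedback is needed.

Several ingredients have a history. Formula (1) has the form of the Riemann–Hurwitz formula, and its right side is nonnegative by an inequality of Scott [7]. The range of $I-\Omega$ was studied by Brady and Watt [8]. Shao [9] used $\Omega$ to analyze Kaczmarz's method with reflections on consistent systems, and found that the parity of $M-r$ matters there. The passage from an ordering of the edges of a graph to a surface is standard in the study of products of transpositions [10], [11]. What we add is the link between the genus and the LC, the classification of the systems and graphs of genus zero, and the consequences for reconstruction.

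## II. Overview

In Section III, we identify $2g$ as the rank of a skew-symmetric form on the null space of $A^T$ and prove that the sphere property is equivalent to $g=0$. We show how to build every system of genus zero. We also show that Byrne's case is essentially the only one in which the ordering plays no role.

In Section IV, we take the equations to be differences of pixel values and determine the graphs that admit an ordering of genus zero. On the $n$ by $n$ grid one raster ordering has $g=0$, while exchanging the two steps made at each pixel gives $g=(n-1)(n-2)/2$.

Section V concerns positive genus. There feedback reaches the exact answer after finitely many rounds, and the estimate from a single LC has an excess mean squared error of at most $2g$ times the noise variance. In Section VI, we replace the squares by convex functions. The proofs are in the Appendices.

## III. The ART Algorithm and the Genus

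Fix relaxation parameters $t_1,\dots,t_M$ in $(0,2)$. One sweep of ART takes $z^0\in\mathbb R^N$ to $z^M$ by the steps

$$z^m=z^{m-1}+d_ma_m,\qquad d_m=t_m\big(b_m-\langle a_m,z^{m-1}\rangle\big). \tag{2}$$

We start at zero, so all iterates lie in the row space $V$ of $A$. Another starting vector would only translate the LC by a null vector of $A$. The sweeps converge to the unique solution of (2) in $V$ with $z^M=z^0$. This is the LC, and it depends linearly on $b$.

The relaxation parameters determine weights

$$\rho_m=\frac{2t_m}{2-t_m},\qquad D=\operatorname{diag}(1/\rho_1,\dots,1/\rho_M). \tag{3}$$

Let $\|y\|_\rho^2=\sum_m\rho_my_m^2$, and let $x^*$ be the minimizer of $\|b-Ax\|_\rho$ that lies in $V$. For equal $t_m$ this is the ordinary least squares solution of minimum norm. Any positive weights can be obtained by a choice of the $t_m$.

By a *polygon* we mean any sequence $z^0,\dots,z^M$ with $z^m=z^{m-1}+d_ma_m$ for some step vector $d$. It is closed if and only if $d$ lies in $K$, the null space of $A^T$. Its *midpoint data* are

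$$h_m=\big\langle a_m,\tfrac12(z^{m-1}+z^m)\big\rangle. \tag{4}$$

A polygon obeys the ART rule (2) exactly when

$$b=h+Dd. \tag{5}$$

Let $S$ be the skew-symmetric matrix with entries $S_{mk}=\frac12\operatorname{sign}(m-k)\langle a_m,a_k\rangle$. Every closed polygon satisfies

$$h=Az^0+Sd. \tag{6}$$

For every polygon and every $x$ we also have

$$\|z^m-x\|^2-\|z^{m-1}-x\|^2=2d_m\big(h_m-\langle a_m,x\rangle\big). \tag{7}$$

So a closed polygon lies on a sphere whenever $h$ is in the range of $A$. By (6), the obstruction to this is the skew-symmetric form

$$\omega(d,e)=\langle e,Sd\rangle,\qquad d,e\in K. \tag{8}$$

*Lemma 1:*

a) The form $\omega$ has rank $2g$. Thus $g$ is an integer and $0\le 2g\le M-r$.

b) Deleting a row, with the others kept in order, leaves $g$ unchanged or lowers it by one.

c) The genus is the number of indices $m$ for which $a_m$ lies in the span of $a_1,\dots,a_{m-1}$ but not in the range of $I-R_{m-1}\cdots R_1$.

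Part c) constructs all systems of genus zero: choose each new row either outside the span of the earlier rows or inside the stated range. From b) and (1), every set $X$ of rows satisfies

$$|X|\le 2\operatorname{rank}X+2g. \tag{9}$$

Let $\tilde z^0,\dots,\tilde z^M$ be the LC obtained by taking the equations in reverse order, each with its own $t_m$. We allow spheres of radius zero.

*Theorem 1:* For any fixed $t_1,\dots,t_M$ in $(0,2)$, the following are equivalent.

i) The genus is zero.

ii) For every $b$, the midpoint data of the LC are $h=Ax^*$.

iii) For every $b$, the LC lies on a sphere centered at $x^*$.

iv) For every $b$ and every $m$, we have $x^*=\frac12(z^m+\tilde z^{M-m})$.

If $g>0$, then for almost every $b$ the LC lies on no sphere at all.

Byrne's theorem follows, since $M-r=1$ forces $g=0$. For four rows that span the plane, with direction angles $\theta_m$, the condition $g=0$ reads $\theta_1-\theta_2+\theta_3-\theta_4\equiv0 \pmod\pi$. This is the classical criterion for a quadrilateral to be inscribed in a circle.

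Statement iv) supplies a mean of the kind sought in [1]: run ART forward, run it backward, and average the two end-of-sweep limits. In genus zero we can also describe the underrelaxation limit of [4] exactly.

*Corollary 1:* Let $g=0$, and let $z^m(t)$ be the LC when all $t_m$ equal $t$. Then

$$z^m(t)-x^*=\frac{t}{2-t}\big(z^m(1)-x^*\big). \tag{10}$$

In particular, $x^*=2z^m(2/3)-z^m(1)$.

Byrne's theorem holds for every ordering. It has the following converse.

*Theorem 2:* Every ordering of the rows of $A$ has genus zero if and only if the rows that occur in some linear dependency can be divided into mutually orthogonal groups, in each of which the number of rows exceeds the rank by one.

## IV. Reconstruction from Differences

Let $G$ be a connected graph with $N\ge2$ vertices and $M$ edges. We allow parallel edges but no loops. Each vertex carries an unknown, and each edge $uv$ carries an equation $(x_u-x_v)/\sqrt2=b_m$. Systems of this kind occur in wavefront sensing and in least squares phase unwrapping [12].

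Here $r=N-1$, and $R_m$ exchanges the coordinates $u$ and $v$. Thus $\Omega$ is a permutation. If it has $F$ cycles, then (1) becomes

$$N-M+F=2-2g. \tag{11}$$

An ordering of the edges induces a cyclic order on the edges at each vertex. These cyclic orders determine an embedding of $G$ in a closed orientable surface [13]. The faces of that embedding correspond one-to-one to the cycles of $\Omega$ [11, Lemma 3.2]. The reason is that a value carried into a vertex along one edge is next carried out along the following edge in the cyclic order, and this is the rule for tracing a face. By (11) and Euler's formula, $g$ is the genus of the surface.

Planarity is therefore necessary for $g=0$. It is not sufficient, because the cyclic orders must all come from one ordering of the edges. We have the following theorem.

*Theorem 3:* The difference system of $G$ has an ordering of genus zero if and only if $G$ is planar and its edges can be divided into two forests. When such an ordering exists, one can be found in polynomial time.

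Tsujie and Uchiumi [11, Prob. 4.3] ask which graphs have an edge ordering with $\Omega=I$. By (11), a connected graph of this kind has at least $2N-2$ edges. Theorem 3 settles the case of exactly $2N-2$ edges: the graph must be planar and the union of two spanning trees, and this suffices.

For the pixel grid the ordering is explicit.

*Theorem 4:* Take all horizontal and vertical differences of neighboring pixels in an $n$ by $n$ array, $n\ge2$. Visit the pixels row by row from the top, and from left to right in each row.

a) If at each pixel we use first the difference with the pixel below and then the difference with the pixel to the right, then $g=0$. The same holds for every subset of these equations.

b) If we use first the pixel to the right and then the pixel below, then $g=(n-1)(n-2)/2$.

In case a), with arbitrary weights and arbitrary missing measurements, the midpoint data of one LC are the exact least squares differences. Summing them along a spanning tree of each connected region gives the image, up to a constant on that region.

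The restriction to two forests can be removed by adding unknowns. Replace each equation $x_u-x_v=\beta$ by the two equations $x_u-\xi=\beta/2$ and $\xi-x_v=\beta/2$, where $\xi$ is new and both have the original weight. Minimizing over $\xi$ gives half the original squared residual, so the least squares images are unchanged. Let $G'$ be the subdivided graph.

*Corollary 2:* The least genus of an ordering of $G'$ is the least genus of an orientable surface in which $G$ embeds. Hence, after subdivision, one LC gives the exact fit for any weighted difference problem on a planar graph. For general graphs, finding an ordering of least genus is NP-hard.

## V. Feedback in Positive Genus

We return to a general matrix $A$. Put $b^0=b$. Let $\mathrm{LC}(k)=\{z^{k,m}\}$ be the LC for the data $b^k$, let $h^k$ be its midpoint data, and set

$$b^{k+1}=2h^k-b^k. \tag{12}$$

When all $t_m=1$, this gives $b^{k+1}_m=\langle a_m,z^{k,m-1}\rangle$, which is the feedback of [1]. Define

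$$\nu=\begin{cases}2g,&\text{if } M-r=2g,\\ 2g+1,&\text{otherwise.}\end{cases}$$

*Theorem 5:*

a) All the $b^k$ have the same $x^*$. On the space of residuals $b-Ax^*$, with the norm $\|\cdot\|_\rho$, feedback acts as a rotation in each of $g$ mutually orthogonal planes and as $-I$ on their orthogonal complement. No rotation angle is $0$ or $\pi$.

b) The equations

$$\sum_{k=0}^{\nu}p_k=1,\qquad \sum_{k=0}^{\nu}p_k\,(b^{k+1}-b^k)=0 \tag{13}$$

have a real solution that does not depend on $b$. Every solution of (13) satisfies, for all $m$,

$$Ax^*=\sum_{k=0}^{\nu}p_kb^k,\qquad x^*=\sum_{k=0}^{\nu}p_kz^{k,m}. \tag{14}$$

c) For almost every $(t_1,\dots,t_M)$, and then for almost every $b$, the vector $Ax^*$ is not in the linear span of $b^0,\dots,b^{\nu-1}$.

Thus the limit of averages in [1, Th. 4] can be replaced by a finite combination. The fit $Ax^*$ is a combination of the data from $\nu$ rounds, and generically no fewer will do. One further round determines the weights and the image from the LC vectors alone. Solving (13) is the minimal polynomial extrapolation of [14]; the point of the theorem is that the degree is set by the genus and not by $M-r$.

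When $g$ is small compared with $r$, a single LC is already almost as good as least squares.

*Theorem 6:* Suppose that $b=Ax+\varepsilon$, where the $\varepsilon_m$ are uncorrelated, with mean zero and variances $\sigma^2/\rho_m$. Then the midpoint data of the LC satisfy

$$\mathbb E\|Ax^*-Ax\|_\rho^2=r\sigma^2\le\mathbb E\|h-Ax\|_\rho^2\le(r+2g)\sigma^2. \tag{15}$$

For example, inserting $q$ arbitrary equations into the ordering of Theorem 4a) gives $g\le q$, by Lemma 1b). The excess error in (15) is then at most $2q\sigma^2$, whatever the size of the image.

## VI. Other Measures of Misfit

Identity (6) holds for every closed polygon, however its steps were chosen. This lets us go beyond squares. Let $\phi_1,\dots,\phi_M$ be closed proper convex functions on $\mathbb R$, and consider

$$\Phi(x)=\sum_m\phi_m\big(\langle a_m,x\rangle\big). \tag{16}$$

With $c_m=\langle a_m,z^{m-1}\rangle$, define a sweep $z^M=\Theta(z^0)$ by

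$$h_m=\arg\min_s\big\{\phi_m(s)+(s-c_m)^2\big\},\qquad z^m=z^{m-1}+2(h_m-c_m)a_m. \tag{17}$$

Each step is a reflected resolvent, and $h$ is again the vector of midpoint data. Three choices of $\phi_m$ are of particular interest.

- For $\phi_m(s)=\frac12\rho_m(s-b_m)^2$, the step is that of ART.
- For the squared distance to a closed interval, the step is the projection onto a slab or half-space.
- For $\phi_m(s)=\gamma|s-b_m|$ with $\gamma>0$, the step $d_m$ is $2(b_m-c_m)$ clipped to $[-\gamma,\gamma]$.

We call $(x,d)$ a *Kuhn–Tucker pair* if $d\in K$ and $-d_m\in\partial\phi_m(\langle a_m,x\rangle)$ for all $m$. Then $x$ minimizes $\Phi$. Such a pair exists, for instance, whenever the $\phi_m$ are finite and $\Phi$ attains its minimum.

*Theorem 7:* Suppose that $g=0$.

a) If $\Theta(z^0)=z^0$, then the cycle $z^0,\dots,z^M$ lies on a sphere centered at a minimizer $x$ of $\Phi$, and $h=Ax$.

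b) If a Kuhn–Tucker pair exists and $0<\alpha<1$, then the iteration $z\leftarrow(1-\alpha)z+\alpha\Theta(z)$ converges from every starting vector to a fixed point of $\Theta$. The midpoint data of its sweeps converge to $Ax$ for a minimizer $x$ of $\Phi$.

If $g>0$, then a) fails even for quadratic $\phi_m$.

When the rows form two consecutive orthonormal blocks, the iteration in b) is the Douglas–Rachford method [15]. It has no such extension to three arbitrary monotone operators. Ryu [16] proved that a splitting that uses each resolvent once per iteration must then enlarge the state space, and Malitsky and Tam [17] determined the enlargement needed for any number of operators. Similarly, cycles of projections onto three or more arbitrary convex sets have no variational characterization [18]. Theorem 7 avoids both obstructions by prescribing the directions $a_m$, and it identifies exactly the ordered directions for which the plain sweep (17) has the property in a). With Theorem 4a), it gives a method for least absolute deviation reconstruction from differences that uses only clipped two-pixel updates and an averaging after each sweep.

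## VII. Conclusions

The sphere in Byrne's theorem is the genus zero case of a general structure. In genus zero, one LC of ART carries the exact weighted least squares fit in its midpoints, and the same is true of cycles for separable convex measures of misfit. For difference equations on a connected graph, genus zero can be arranged exactly when the graph is planar and is the union of two forests. In positive genus, $g$ counts the planes that feedback rotates, and so bounds both the number of rounds required and the error of a single LC.

Genus zero is a special condition. By (9), a strongly overdetermined system has large genus in every ordering. Our results concern what the LC contains, and we make no claim that the orderings of genus zero reach it fastest. We have not treated the multiplicative algorithms of [1].

## Appendix A

*Existence of the LC:* For $b=0$, step $m$ lowers the squared norm by $t_m(2-t_m)\langle a_m,z^{m-1}\rangle^2$. A sweep therefore strictly shortens every nonzero vector of $V$. So the linear part of the sweep is a strict contraction of $V$, and the assertions after (2) follow.

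*Proof of (5)–(7):* From (4), $h_m=\langle a_m,z^{m-1}\rangle+d_m/2$. Since $1/\rho_m=1/t_m-1/2$, the rule (2) is equivalent to (5). Next,

$$h_m=\langle a_m,z^0\rangle+\sum_{k<m}d_k\langle a_m,a_k\rangle+\tfrac12d_m .$$

For a closed polygon, $\frac12\sum_kd_k\langle a_m,a_k\rangle=0$, and subtracting this gives (6). Equation (7) is the factorization of a difference of squares. We also record that

$$z^m=R_mz^{m-1}\quad\text{if and only if}\quad h_m=0. \tag{A1}$$

*Proof of Lemma 1:* a) The orthogonal complement of $K$ is the range of $A$. So the kernel of $\omega$ is

$$K_0=\{d\in K: Sd\in\operatorname{range}A\}.$$

Let $\operatorname{Fix}\Omega$ be the space of vectors fixed by $\Omega$. For $u$ in this space, put $z^0=u$ and $z^m=R_mz^{m-1}$. This is a closed polygon, and its step vector $d(u)$ is linear in $u$. By (A1) and (6), $Sd(u)=-Au$, so $d(u)\in K_0$.

Conversely, let $d\in K_0$ and write $Sd=-Au$. The closed polygon that starts at $u$ with steps $d$ has $h=0$. By (A1), $u\in\operatorname{Fix}\Omega$ and $d=d(u)$. Finally, $d(u)=0$ if and only if $Au=0$. Therefore

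$$\dim K_0=\big(N-\operatorname{rank}(I-\Omega)\big)-(N-r)=r-\operatorname{rank}(I-\Omega).$$

Since $\dim K=M-r$, the rank of $\omega$ is $2g$. The rank of a skew-symmetric form is even.

b) Deleting row $m$ restricts $\omega$ to the subspace $\{d\in K:d_m=0\}$, which has codimension at most one. The rank drops by at most two and remains even.

c) Append a row $a$, with reflection $R$, to a system whose product is $\Omega$. If $a$ is outside the span of the earlier rows, it enters no dependency, so $\omega$ and $g$ are unchanged.

Suppose that $a$ is in that span, so that $M$ increases by one and $r$ is unchanged. Since $\Omega$ is orthogonal, the range of $I-\Omega$ is $(\operatorname{Fix}\Omega)^\perp$. If $a$ lies in this range, then $\operatorname{Fix}\Omega\subseteq\operatorname{Fix}R\Omega$. By (1), $2g$ increases by at most one, so by a) and b) it is unchanged.

If $a$ is not in this range and $R\Omega u=u$, then $\Omega u-u=Ru-u$ is a multiple of $a$ lying in the range of $I-\Omega$. It must be zero. Thus $\operatorname{Fix}R\Omega=\operatorname{Fix}\Omega\cap a^\perp$, which has dimension one less than $\operatorname{Fix}\Omega$. By (1), $g$ increases by one.

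*Proof of Theorem 1:* Assume i). The LC has $d\in K=K_0$, so by (6) we have $h=Ax$ for some $x\in V$. By (5),

$$A^TD^{-1}(b-Ax)=A^Td=0.$$

These are the normal equations, so $x=x^*$ and ii) holds. By (7), ii) implies iii).

We next prove the last assertion of the theorem, which shows that iii) implies i). The linear map from $b$ to the step vector $d$ of its LC is onto $K$. Indeed, the closed polygon that starts at zero with steps $d\in K$ is the LC for the data $h+Dd$.

Let $C$ be the set of indices $m$ such that some member of $K$ has nonzero $m$th entry, and suppose that $g>0$. For $b$ outside finitely many proper subspaces, $d\notin K_0$ and $d_m\ne0$ for all $m\in C$. Suppose the LC of such a $b$ lies on a sphere with center $x$. Then (7) gives $h_m=\langle a_m,x\rangle$ for $m\in C$. Every $e\in K$ is supported in $C$, so by (6)

$$\omega(d,e)=\langle e,h-Az^0\rangle=\langle e,A(x-z^0)\rangle=0.$$

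This contradicts $d\notin K_0$.

It remains to compare ii) and iv). The vectors $2x^*-z^{M-j}$, $j=0,\dots,M$, form a closed polygon in $V$ for the reverse order. Its step along $a_m$ is $d_m$, and its midpoint data are $2Ax^*-h$. By (5), it is the reverse LC if and only if $b=2Ax^*-h+Dd$. Since $b=h+Dd$, this holds if and only if $h=Ax^*$.

*Proof of Corollary 1:* Let $\rho=2t/(2-t)$. The vector $x^*$ does not depend on $t$. By (5), (6), and Theorem 1,

$$d=\rho\,(b-Ax^*),\qquad A(z^0-x^*)=-Sd.$$

Since $A$ is one-to-one on $V$, both $d$ and $z^0-x^*$ are proportional to $\rho$. The same is then true of every $z^m-x^*$.

*Proof of Theorem 2:* Suppose that the groups exist. Then $K$ is the direct sum of one line for each group. The form $\omega$ vanishes on each line by skew-symmetry, and between different lines by orthogonality. This holds in every ordering.

Conversely, suppose that every ordering has genus zero. Let $m,k\in C$ be distinct, and choose an ordering in which these two rows are adjacent. Exchanging them changes $\omega(d,e)$ by

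$$\pm\langle a_m,a_k\rangle(d_me_k-d_ke_m).$$

So if $\langle a_m,a_k\rangle\ne0$, the nonzero functionals $d\mapsto d_m$ and $d\mapsto d_k$ on $K$ are proportional.

Join two members of $C$ when their rows are not orthogonal, and take the connected components as groups. Different groups span orthogonal subspaces, so each dependency restricts to a dependency within each group. Within one group all the coordinate functionals are nonzero and proportional. Hence each group has exactly a one-dimensional space of dependencies.

## Appendix B

*Proof of Theorem 3:* If $g=0$, then $G$ is embedded in the sphere. By (9), any nonempty set $X$ of edges with $w$ endpoints has $|X|\le2(w-1)$. By the theorem of Nash-Williams [19], this is the condition for the edges to be the union of two forests.

For the converse we place the edges on a clock, using Hall's marriage theorem. The argument is in the spirit of Thurston's characterization of balanced planar graphs [20].

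1) *Reduction.* Extend each of the two forests to a spanning tree of $G$, and double every edge that lies in both trees. The new graph is planar, contains $G$, and is the disjoint union of two spanning trees. By Lemma 1b), it is enough to order its edges. We may therefore assume that $M=2N-2$. Draw $G$ on the sphere. By Euler's formula it has $N$ faces.

2) *Corners.* A corner consists of a vertex $v$, an edge $e$ at $v$, and the edge $e^+$ that follows $e$ clockwise at $v$. Each corner lies in one face. Form the bipartite multigraph $H$ that has one link for each corner, joining its vertex to its face.

3) *Every nonempty proper set $Y$ of faces has at least $|Y|+1$ neighbors in $H$.* Let $X$ be the set of edges bounding the faces in $Y$, and let $W$ be the set of their endpoints. Then $W$ is the set of neighbors of $Y$. Suppose the plane graph $(W,X)$ has $c$ components. Each member of $Y$ is a face of this graph, and there is at least one other face because $Y$ is proper. Euler's formula gives
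$$|Y|+1\le|X|-|W|+c+1.$$
Since $X$ is covered by two forests, $|X|\le2(|W|-c)$. Therefore $|Y|\le|W|-c\le|W|-1$.

4) *Weights.* Choose any corner, and delete its vertex and its face from $H$. By step 3), Hall's condition holds in what remains. So every corner belongs to a perfect matching of $H$. Average the indicator vectors of these matchings, one for each corner. We obtain strictly positive weights $\lambda$ on the corners, with sum one at every vertex and sum one in every face.

5) *Times.* The medial graph of $G$ has a node for each edge of $G$, and an arc from $e$ to $e^+$ for each corner. It is a connected plane graph whose faces correspond to the vertices and faces of $G$. The boundary of each of its faces runs through the corners at that vertex, or in that face, with all arcs pointing the same way. So each face boundary has signed weight $\pm1$. Face boundaries generate the integer cycles of a connected plane graph, so every closed walk has integer signed weight. Consequently there are times $\tau(e)\in[0,1)$ such that, at every corner,
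$$\tau(e^+)-\tau(e)\equiv\lambda \pmod 1.$$

6) *The ordering.* List the edges by increasing time, breaking ties arbitrarily. At each vertex the corner weights are positive and sum to one. Thus the edges there have distinct times, and one clockwise turn about the vertex goes exactly once around the clock. The induced cyclic order at each vertex is therefore the clockwise order. The surface of the ordering is the sphere, and $g=0$.

Planar embedding, partition into forests [21], and bipartite matching can all be done in polynomial time. The times are found by summing weights along a spanning tree of the medial graph.

*Proof of Theorem 4:* a) At each pixel the incident edges that are present are used in the order up, left, down, right. This is the counterclockwise order in the usual drawing, so $g=0$. The claim for subsets follows from Lemma 1b).

b) The order at each pixel is now up, left, right, down. Write $(i,j)$ for the pixel in row $i$ and column $j$, and follow the values through the exchanges of one sweep.

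The value at $(i,j)$ with $i>1$ moves to $(i-1,j)$. It stays there, because the downward edge is the last one used at that pixel. The value at $(1,j)$ moves alternately left and down to $(j,1)$, runs along row $j$ to $(j,n)$, and then moves alternately down and left to $(n,j)$, where it stays.

So $\Omega$ shifts each column cyclically, and $F=n$. With $N=n^2$ and $M=2n(n-1)$, (11) gives $2g=(n-1)(n-2)$.

*Proof of Corollary 2:* Every ordering of $G'$ gives an embedding of $G'$, and hence of $G$. Conversely, each edge of $G'$ meets exactly one old vertex. By listing the edges one old vertex at a time, we can prescribe all the cyclic orders at the old vertices. A new vertex has degree two and so has only one cyclic order. Thus we can realize an embedding of least genus, since the least genus is attained by some choice of cyclic orders [13]. Determining the genus of a graph is NP-hard [22].

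## Appendix C

*Proof of Theorem 5:* a) By the normal equations, $b-Ax^*=De$ for a unique $e\in K$. Give $K$ the inner product $\langle f,e\rangle_D=\langle f,De\rangle$. Then $e\mapsto De$ is an isometry from $K$ onto the space of residuals with the norm $\|\cdot\|_\rho$. Define $T:K\to K$ by

$$\langle f,Td\rangle_D=\langle f,Sd\rangle\quad\text{for all } f\in K.$$

This operator is skew-adjoint, and it has rank $2g$ by Lemma 1. Its nonzero eigenvalues are $\pm is_1,\dots,\pm is_g$, with all $s_j>0$.

By (5) and (6), $Ax^*+De=Az^0+Sd+Dd$. Taking inner products with members of $K$ gives

$$e=(I+T)d. \tag{C1}$$

By (5) and (12), $b^1=b-2Dd=Ax^*+D(e-2d)$. Since $e-2d\in K$, the data $b^1$ have the same $x^*$. Moreover,

$$b^k=Ax^*+DU^ke,\qquad U=(T-I)(T+I)^{-1}. \tag{C2}$$

The operator $U$ is orthogonal. It equals $-I$ on the kernel of $T$, which has dimension $M-r-2g$. Its other eigenvalues are the nonreal numbers $(\pm is_j-1)/(\pm is_j+1)$. This proves a), and shows that $U-I$ is invertible.

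b) Write $p(\mu)=\sum_kp_k\mu^k$. By (C2) and the invertibility of $U-I$, the equations (13) say that $p(1)=1$ and $p(U)e=0$. Take for the roots of $p$ the $2g$ nonreal eigenvalues of $U$, together with $-1$ if $M-r>2g$, and normalize so that $p(1)=1$. This real polynomial has degree $\nu$ and annihilates $U$, so it solves (13) for every $b$.

For any solution of (13), the first formula in (14) follows from (C2). The LC depends linearly on the data, and the LC for the data $Ax^*$ is the single point $x^*$. The second formula therefore follows from the first.

c) We first show that $s_1,\dots,s_g$ are distinct for almost every $D$. We may assume $g\ge1$. Let the columns of $B$ be a basis of $K$. Then $T$ has the matrix $(B^TDB)^{-1}Z$, where $Z=B^TSB$. Its characteristic polynomial has the form $\mu^{M-r-2g}\chi(\mu^2)$, and the discriminant of $\chi$ is a rational function of $D$. It is enough to find one positive $D$ for which the $s_j$ are distinct.

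Choose $B$ so that its rows in some index set $J$ form an identity matrix. As the entries of $D$ outside $J$ tend to zero, the matrix of $T$ tends to $\Delta Z$, where $\Delta$ is the inverse of the part of $D$ indexed by $J$. By continuity, it is enough to find a positive diagonal $\Delta$ for which $\Delta^{1/2}Z\Delta^{1/2}$ has $2g$ distinct nonzero eigenvalues.

The skew-symmetric matrix $Z$ has rank $2g$, so it has a nonsingular principal submatrix of order $2g$. By repeated expansion of the Pfaffian, there are index sets $J_1\subset\dots\subset J_g$, with $|J_k|=2k$, whose principal submatrices are all nonsingular.

Start with $\Delta$ positive on $J_1$ and zero elsewhere. Suppose that a $\Delta$ with support $J_k$ gives $2k$ distinct nonzero eigenvalues. Assign small positive values to the two new indices of $J_{k+1}$. The old nonzero eigenvalues move only slightly. The rank becomes $2k+2$, so one new pair appears, nonzero and close to zero. After reaching $J_g$, assign small positive values to the remaining indices. This gives the required $\Delta$. Since $(t_1,\dots,t_M)\mapsto D$ is a diffeomorphism onto the positive diagonal matrices, the $s_j$ are distinct for almost all relaxation parameters.

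Fix such parameters. Then $U$ has $\nu$ distinct eigenvalues. For almost every $b$, we have $Ax^*\ne0$, and $e$ has a nonzero component in each complex eigenspace of $U$. Suppose that $Ax^*=\sum_{k<\nu}q_kb^k$, and let $q(\mu)=\sum_{k<\nu}q_k\mu^k$. By (C2),

$$(1-q(1))Ax^*=Dq(U)e.$$

The left side is in the range of $A$ and the right side is in $DK$. These spaces are orthogonal for $\|\cdot\|_\rho$, so both sides vanish. Then $q(1)=1$, and $q$ vanishes at $\nu$ distinct points. This is impossible for a polynomial of degree less than $\nu$.

*Proof of Theorem 6:* The noise is white with respect to $\|\cdot\|_\rho$, and $Ax^*-Ax$ is its orthogonal projection onto the range of $A$. This gives the equality in (15). By (5) and (C1),

$$h-Ax^*=D(e-d)=DT(I+T)^{-1}e,$$

and this vector is orthogonal to the range of $A$ for $\|\cdot\|_\rho$. For $f\in K$ we have $\langle f,e\rangle_D=\langle f,\varepsilon\rangle$, which has variance $\sigma^2\langle f,f\rangle_D$. So $e$ is white in $K$. Since $T$ is skew-adjoint,

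$$\mathbb E\|h-Ax\|_\rho^2=\sigma^2\Big(r+\sum_{j=1}^g\frac{2s_j^2}{1+s_j^2}\Big).$$

Each term of the sum lies between zero and two.

*Proof of Theorem 7:* By the optimality condition in (17), a polygon is generated by the sweep if and only if

$$-d_m\in\partial\phi_m(h_m)\quad\text{for all } m. \tag{C3}$$

a) For a cycle, $d\in K=K_0$, so (6) gives $h=Ax$ for some $x$. By (7), the cycle lies on a sphere about $x$. By (C3), $(x,d)$ is a Kuhn–Tucker pair. Thus, for every $y$,

$$\Phi(y)\ge\Phi(x)-\langle d,A(y-x)\rangle=\Phi(x).$$

b) Let $(x,d)$ be a Kuhn–Tucker pair. Since $g=0$, we can write $Sd=Ay$. By (6), the closed polygon that starts at $x-y$ with steps $d$ has $h=Ax$. It therefore satisfies (C3), and $\Theta$ has a fixed point.

Now take two sweeps, the second marked by primes, and apply (7) to their difference with center zero. We get

$$\|z^m-z'^m\|^2-\|z^{m-1}-z'^{m-1}\|^2=2(d_m-d'_m)(h_m-h'_m)\le0,$$

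by (C3) and the monotonicity of $\partial\phi_m$. So $\Theta$ is nonexpansive. The Krasnosel'skii–Mann theorem [23] states that averaged iterations of a nonexpansive map of $\mathbb R^N$ with a fixed point converge to a fixed point. The midpoint data depend continuously on $z^0$, so a) completes the proof of b).

The last assertion follows from Theorem 1, because ART is a case of (17).
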